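# Sharp Bounds for Partial Random Matching in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching $n$ random red points to $n$ random blue points in the unit square costs about $(\ln n)/(2\pi)$ in total squared length. In statistics based on trimming, and in markets with spare supply, some points may stay unmatched. This paper determines how much that freedom saves. If a fraction $\varepsilon$ of the points may be left out, the cost is $\frac1\pi\ln\frac{1}{\varepsilon+n^{-1/2}}$, up to a doubly logarithmic term. For samples from two arbitrary densities, we obtain an explicit integral formula with no regularity assumption. In the proofs, freezing one dual variable turns the optimal cost into a computable expectation.

## 1 Introduction

The optimal matching problem asks how cheaply two random point sets can be paired. Its answer gives the rate at which empirical measures converge in Wasserstein distance. The plane is the critical case. Density fluctuations at all scales contribute equally, so matched points are typically $\sqrt{(\ln n)/n}$ apart, although nearest neighbours are only $n^{-1/2}$ apart.

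Many applications do not require every point to be matched. A statistician who fears contamination trims part of each sample before comparing them, and a ride-hailing platform keeps more drivers than riders. Leaving out a fixed fraction of the points removes the logarithm. What happens in between, and what replaces the logarithm? To our knowledge, even the order of the planar cost as a function of the unmatched fraction has been open. We determine this order for every power of the distance, and the sharp constant for the squared distance.

**Related Works.** Ajtai et al. (1984) found the order of the perfect matching cost. Caracciolo et al. (2014) predicted the constant for the squared distance by linearizing the transport problem, and Ambrosio et al. (2019) proved their prediction. Ambrosio and Glaudo (2019) bounded the remainder by $O(\sqrt{\ln n\ln\ln n})$. Goldman et al. (2023) obtained $O(\ln\ln n)$ for one sample on the torus. Ambrosio et al. (2022) used a localization argument to treat two samples from a common Hölder density, bounded below on a connected domain. All these results require all the mass to be matched.

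The closest works on partial matching are those of del Barrio and Matrán (2013) and Kanoria (2021). The former show that trimming a fixed fraction lowers the order of the cost only in low dimension. The latter finds the order of the average matching distance for every amount of excess supply, except in the plane. There the bounds agree for a proportional excess, and are a factor $\sqrt{\ln n}$ apart for a sublinear one. Álvarez-Esteban et al. (2012) built a similarity test on the effect of trimming on the line. Inouzhe Valdes (2026) notes that rates for optimal Wasserstein trimmings are available only toward a known target.

Our method resembles the treatment of the conditional value at risk (CVaR) by Mhammedi et al. (2020). We take the smoothed linearized potential from Ambrosio et al. (2019), and the uniform control of its Hessian from Ambrosio and Glaudo (2019). Matching leftover points in successively larger squares is a classical device, also used by Kanoria (2021).

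**Contributions.** Our main result is a *sharp formula for the quadratic partial matching cost*, uniform in the sample sizes and in the number of matched pairs. It covers excess supply, trimming of both samples, and trimming toward a known target.

From it we derive a *formula for two arbitrary densities* $f$ and $g$, which shows that the logarithm is carried by the set $\{f=g>0\}$. We also obtain the exact order for every exponent $p\ge1$, which closes the planar gap described above.

**Outline.** Section 2 fixes notation, and Section 3 states the main theorem. Section 4 gives the steps of its proof. Section 5 treats general densities and exponents, and Section 6 lists what remains open. The deferred proofs are in Appendix A.

## 2 Preliminaries

Let $\Omega=[0,1]^2$. We write $|\mu|$ for the mass of a measure and $|S|$ for the area of a set. The letters $c,C$ denote positive absolute constants that may change between lines. The constants in $C_p$ and $\asymp_p$ depend only on $p$.

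**Partial matching.** A *plan* for finite measures $(\mu,\nu)$ on $\Omega$ is a measure $\gamma$ on $\Omega^2$ with marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$. Its *unmatched mass* is $U(\gamma):=|\mu|+|\nu|-2|\gamma|$. For $0\le k\le|\mu|\wedge|\nu|$, define
$$M_p(\mu,\nu;k):=\min\Big\{\int|x-y|^p\,d\gamma:\ \gamma\text{ is a plan and }|\gamma|=k\Big\}.$$
This is nondecreasing in $k$. For counting measures and integer $k$, it is the cost of the cheapest matching with $k$ edges. When $|\mu|=|\nu|$, we write $W(\mu,\nu):=M_2(\mu,\nu;|\mu|)^{1/2}$ for the Wasserstein metric.

A *uniform pair with masses $(a,b)$* consists of the counting measure $\mu$ of $a$ independent uniform points in $\Omega$, and a measure $\nu$ of one of two kinds:

- $\kappa=2$: the counting measure of $b$ further independent uniform points;
- $\kappa=1$: $b$ times Lebesgue measure, where $b$ may be any nonnegative real.

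Thus $\kappa$ counts the random samples. The pair is *balanced of mass $N$* if $a=b=N$. To *reduce* a side to a smaller integer mass, we keep its first points, or scale it if it is a multiple of Lebesgue measure.

**Trimming and CVaR.** If $|\gamma|=k$, then $\gamma_1/k$ is a probability vector on the $a$ points with entries at most $1/k$. These vectors form the risk envelope of the empirical CVaR at level $k/a$. Hence, for any function $\phi$, the best choice of points to keep gives
$$\min_{\gamma_1}\int\phi\,d\gamma_1=-k\,\widehat{\mathrm{CVaR}}_{k/a}[-\phi].\tag{1}$$

**Two known facts.** Let $B_p(N):=\mathbb E\,M_p(\mu,\nu;N)$ for a balanced uniform pair of mass $N$. For $p\ge1$, $N\ge1$ and both values of $\kappa$,
$$B_p(N)\asymp_p N\Big(\frac{\ln(1+N)}{N}\Big)^{p/2}\tag{2}$$
(Ajtai et al., 1984; see also Ledoux, 2017).

For $h$ with zero integral, let $\|h\|_{-1}:=\sup\{\int_\Omega\psi h:\psi\in C^1(\Omega),\ \|\nabla\psi\|_2\le1\}$. This is a Hilbert norm. If two bounded densities $w,w'$ on $\Omega$ have equal mass and are at least $N/2$, then
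$$W^2(w,w')\le\frac8N\|w-w'\|_{-1}^2\tag{3}$$
(Benamou and Brenier, 2000; Peyre, 2018).

## 3 Sharp Bound for Partial Matching

The cost turns out to depend on $(a,b,k)$ through a single number, the *effective slack* $\delta$. We set
$$\delta:=\min\Big\{1,\ \frac{a+b-2k}{k}+\frac1{\sqrt k}\Big\},\qquad\Lambda:=\ln\frac1\delta.\tag{4}$$

**Theorem 1.** *Let $(\mu,\nu)$ be a uniform pair with masses $(a,b)$, and let $1\le k\le a\wedge b$ be an integer. Then*
$$\Big|\,\mathbb E\,M_2(\mu,\nu;k)-\frac{\kappa}{2\pi}\Lambda\,\Big|\le C\ln(2+\Lambda).$$

**Discussion of the bound.** Taking $a=b=k=n$ recovers the perfect matching cost $\frac{\kappa}{4\pi}\ln n$. Taking $a=(1+\varepsilon)n$ and $b=k=n$ gives the cost of serving every demand point when there is excess supply. To leading order, it makes no difference whether the spare points lie on one side or on both.

Now take $\kappa=1$, $a=n$ and $b=k=(1-\alpha)n$, with $\alpha\le1/2$. The expected squared Wasserstein distance from the best $\alpha$-trimming of the empirical measure to the uniform law is
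$$\frac{1+o(1)}{2\pi n}\ln\frac1{\alpha+n^{-1/2}}\qquad\text{as }\alpha+n^{-1/2}\to0.$$
Trimming a fraction $n^{-\beta}$ therefore multiplies the cost by $\min\{2\beta,1\}+o(1)$. The trimmed cost is negligible compared with the untrimmed one exactly when $\alpha=n^{-o(1)}$.

**A reduction to an expectation.** Mhammedi et al. (2020, Lemmas 2–4) handle a CVaR in three moves. **(I)** They freeze a dual optimizer, so that the risk becomes a mean. **(II)** They observe that on $N$ samples the mass constraint then fails by about $N^{-1/2}$. **(III)** They charge this failure at the rate of its Lagrange multiplier.

In view of (1), these moves have analogues here, and the size of the mass fluctuations predicts the answer. A slack $\delta$ pays for the mass constraint separately in every group of $N=\delta^{-2}$ nearby points. The problem should thus split into perfect matchings of size $\delta^{-2}$, at a total cost of $\frac\kappa{4\pi}\ln\delta^{-2}$. The difficulty is to show that a clever choice of unmatched points cannot do better. We do this by freezing a potential that certifies the full cost while keeping the multiplier of order $1/(\delta k)$.

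## 4 Proof Sketch for Theorem 1

Subsection 4.1 puts a price on unmatched mass. Subsection 4.2 constructs the frozen potential. Subsection 4.3 applies both at the scale selected by the slack.

### 4.1 An Auxiliary Cost

For $\lambda\ge0$, consider the Lagrangian form of partial transport (Caffarelli and McCann, 2010):
$$F_\lambda(\mu,\nu):=\min_\gamma\Big\{\int|x-y|^2d\gamma+\lambda U(\gamma)\Big\},$$
where $\gamma$ ranges over plans of any mass. The multiplier $\lambda$ bounds the effect of discarding mass.

**Lemma 2.** *Let $\mu_0\le\mu$, $\nu_0\le\nu$ and $\Gamma:=|\mu-\mu_0|+|\nu-\nu_0|$. Every plan $\gamma$ for $(\mu,\nu)$ dominates a plan $\gamma_0$ for $(\mu_0,\nu_0)$ with $|\gamma_0|\ge|\gamma|-\Gamma$ and $U(\gamma_0)\le U(\gamma)+\Gamma$. In particular,*
$$F_\lambda(\mu,\nu)\ge F_\lambda(\mu_0,\nu_0)-\lambda\Gamma.$$

A *potential* is a smooth function $\phi$ on $\mathbb R^2$ that vanishes outside $\Omega$. We associate with it the map $T(y):=y+\nabla\phi(y)$ and the statistic
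$$D(\phi):=2\int\phi\,d(\mu-\nu)-\int|\nabla\phi|^2d\nu.$$
This statistic involves no optimization, yet it controls the cost from both sides.

**Lemma 3.** *Let $\phi$ be a potential with $\|\nabla^2\phi\|_{\rm op}\le\eta\le1/2$ everywhere.*

**(I)** *If $\lambda\ge2\|\phi\|_\infty$, then $(1+\eta)F_\lambda(\mu,\nu)\ge D(\phi)$.*

**(II)** *If $|\mu|=|\nu|$, then $(1-\eta)W^2(\mu,\nu)\le D(\phi)+W^2(\mu,T_\#\nu)$.*

### 4.2 An Auxiliary Potential

We freeze a solution of the linearized transport problem, cut off at small and at large scales.

**Lemma 4.** *There is an absolute constant $N_0$ with the following property. For a balanced uniform pair of mass $N\ge N_0$, there is a random potential $\phi$ with $\|\nabla^2\phi\|_{\rm op}\le1/\ln N$ and $\|\phi\|_\infty\le N^{-1/2}$ such that*

**(I)** $\big|\mathbb E\,D(\phi)-\frac{\kappa}{4\pi}\ln N\big|\le C\ln\ln N$;

**(II)** $\mathbb E\,W^2(\mu,T_\#\nu)\le C\ln\ln N$.

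Combining this with Lemma 3(II) gives, for all $N\ge0$,
$$B_2(N)\le\frac\kappa{4\pi}\ln(1+N)+C\ln\ln(16+N).\tag{5}$$

### 4.3 Exploiting the Slack

Potentials on disjoint squares can be added without enlarging the Hessian. Adding them over squares that hold about $\delta^{-2}$ points gives the following bound.

**Lemma 5.** *Let $(\mu,\nu)$ be a balanced uniform pair of mass $k$, let $\delta\in[k^{-1/2},1]$, and let $\lambda\ge6/(\delta k)$. Then, with $\Lambda=\ln(1/\delta)$,*
$$\mathbb E\,F_\lambda(\mu,\nu)\ge\frac\kappa{2\pi}\Lambda-C\ln(2+\Lambda).$$

In slightly larger squares, the slack almost always covers the local imbalance. This gives the converse.

**Lemma 6.** *In the setting of Theorem 1, for every $p\ge1$,*
$$\mathbb E\,M_2(\mu,\nu;k)\le\frac\kappa{2\pi}\Lambda+C\ln(2+\Lambda),\qquad\mathbb E\,M_p(\mu,\nu;k)\le C_p\,k\Big(\frac{1+\Lambda}k\Big)^{p/2}.$$

Lemma 6 contains the upper bound of Theorem 1. The lower bound is trivial when $\delta=1$. Otherwise $a+b-2k\le\delta k$. Reduce both sides to mass $k$, call the result $(\mu_0,\nu_0)$, and take $\lambda=6/(\delta k)$. By Lemma 2,
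$$M_2(\mu,\nu;k)\ge F_\lambda(\mu,\nu)-6\ge F_\lambda(\mu_0,\nu_0)-12.$$
Lemma 5 now completes the proof of Theorem 1.

## 5 New Bounds for General Densities and Exponents

Let $f,g$ be any probability densities on $\Omega$. Let $\mu_n$ be the counting measure of $n$ independent draws from $f$. Let $\nu_n$ be the counting measure of $n$ further independent draws from $g$ ($\kappa=2$), or the measure $ng\,dx$ ($\kappa=1$). The two laws share the mass $m:=\int f\wedge g$, and we ask for the cost of matching a fraction $m-\varepsilon$ of the points. Define
$$H(\varepsilon):=\int_\Omega\ln_+\frac{f\wedge g}{\varepsilon+|f-g|}\,dx,\qquad\text{where }\ln_+t:=\ln\max\{1,t\}.$$

**Theorem 7.** *For all densities $f,g$ on $\Omega$ and all $\varepsilon\in(0,m)$,*
$$\limsup_{n\to\infty}\Big|\,\mathbb E\,M_2\big(\mu_n,\nu_n;(m-\varepsilon)n\big)-\frac\kappa{2\pi}H(\varepsilon)\Big|\le C\ln\big(2+H(\varepsilon)\big).$$

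The constant $C$ is absolute. The densities need not be continuous or bounded, and their supports need not be connected. In statistical terms, the samples are trimmed at a level that exceeds the total variation distance $1-m$ by $\varepsilon$. Three consequences follow.

- By dominated convergence, $H(\varepsilon)/\ln(1/\varepsilon)\to|\{f=g>0\}|$ as $\varepsilon\to0$. The logarithm is thus weighted by the area of the set where the densities agree and are positive.
- By monotone convergence, the limiting cost stays bounded as $\varepsilon\to0$ if and only if $\ln_+\frac{f\wedge g}{|f-g|}$ is integrable on $\{f\wedge g>0\}$.
- By Jensen's inequality, $H(\varepsilon)\le\ln(1+1/\varepsilon)$. Two uniform laws are therefore the worst case to leading order.

The same localization also gives the order of the cost for every exponent.

**Theorem 8.** *In the setting of Theorem 1, suppose that $a+b\le3k$. Then, for every $p\ge1$,*
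$$\mathbb E\,M_p(\mu,\nu;k)\asymp_p k\Big(\frac{1+\Lambda}{k}\Big)^{p/2}.$$

In particular, with $n$ demand points and $n+s$ supply points, $0\le s\le n$, the optimal average distance is of order
$$\sqrt{\frac1n\ln\Big(2+\frac{n}{s+\sqrt n}\Big)}.$$

## 6 Conclusion and Future Work

We have shown that a slack $\delta$ makes planar matching behave like perfect matching on groups of $\delta^{-2}$ points. This gave the sharp quadratic cost at every slack, a formula for arbitrary densities, and the exact order for all exponents.

Three refinements are not proved here. We do not reduce the remainder in Theorem 1 to a constant, and we do not identify leading constants for $p\neq2$. Also, Theorem 7 lets $n\to\infty$ at fixed $\varepsilon$. A version in which $\varepsilon$ decays polynomially in $n$ would presumably need regularity of $f$ and $g$.

## A Proofs

We use two observations repeatedly. First, given which cell of a grid contains each uniform point, the points are independent and uniform in their cells. Second, shrinking $\Omega$ to a square of side $s$ multiplies $p$-costs by $s^p$. A potential $\phi$ then becomes $s^2\phi((\cdot-x_0)/s)$. This preserves its Hessian bound and multiplies both $\|\phi\|_\infty$ and $D(\phi)$ by $s^2$.

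### A.1 Proof of Lemma 2

Let $u=d\mu_0/d\mu$ and $v=d\nu_0/d\nu$, and set $d\gamma_0=u(x)v(y)\,d\gamma$. Then $\gamma_0\le\gamma$ is a plan for $(\mu_0,\nu_0)$. Since $1-uv\le(1-u)+(1-v)$, we have $|\gamma|-|\gamma_0|\le\Gamma$. Hence $U(\gamma_0)\le U(\gamma)-\Gamma+2\Gamma$. Applying this to a minimizer of $F_\lambda(\mu,\nu)$ gives the last claim. ∎

### A.2 Proof of Lemma 3

Expanding the square gives
$$|x-y|^2=|x-T(y)|^2+2\nabla\phi(y)\cdot(x-y)-|\nabla\phi(y)|^2.$$
Taylor's formula then yields
$$\Big|\,|x-y|^2-|x-T(y)|^2-2\big(\phi(x)-\phi(y)\big)+|\nabla\phi(y)|^2\Big|\le\eta|x-y|^2.\tag{6}$$
For (I), integrate (6) against any plan and drop the term $|x-T(y)|^2$:
$$(1+\eta)\int|x-y|^2d\gamma\ \ge\ 2\int\phi\,d(\gamma_1-\gamma_2)-\int|\nabla\phi|^2d\gamma_2\ \ge\ D(\phi)-2\|\phi\|_\infty U(\gamma).$$

For (II), note that $T$ is a diffeomorphism of $\mathbb R^2$, since $\eta<1$. It is the identity outside $\Omega$, so it preserves $\Omega$. Integrate (6) against a coupling of $\mu$ and $\nu$ that minimizes $\int|x-T(y)|^2d\gamma$. The minimum equals $W^2(\mu,T_\#\nu)$. ∎

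### A.3 Proof of Lemma 4

**The kernel.** Put
$$\ell=\ln N,\qquad\eta=1/\ell,\qquad R=\ell^{-3},\qquad r=1/\lceil\sqrt N/\ell^3\rceil.$$
For large $N$ we have $2r\le R$ and $Nr^2\asymp\ell^6$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define
$$G(x):=\frac1{2\pi}\int_{|x|}^\infty\big(\chi(t/r)-\chi(t/R)\big)\frac{dt}t.$$
Then $G$ is smooth, constant near $0$, and zero for $|x|\ge R$. Computing in polar coordinates gives
$$G(0)=\frac1{2\pi}\ln\frac Rr+O(1)=\frac\ell{4\pi}+O(\ln\ell),\qquad\|\nabla G\|_2^2=G(0)+O(1).\tag{7}$$
We also have $0\le G\le G(0)$, $\|\nabla G\|_1\le R$, and $|\nabla^jG(x)|\le C(r+|x|)^{-j}$ for $j=1,2,3$. Finally,
$$-\Delta G=\rho_r-\rho_R,\qquad\rho_s(x):=\frac{\chi'(|x|/s)}{2\pi s|x|}.$$
Each $\rho_s$ is a probability density, supported in the disc of radius $s$ and bounded by $C/s^2$.

Let $I=[R,1-R]^2$, and define the potential
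$$\phi_0(x):=\frac1N\int_IG(x-y)\,d(\mu-\nu)(y).$$

**The good event.** Divide $\Omega$ into squares of side $r$. Let $\bar\mu,\bar\nu$ be the densities obtained by spreading the mass of each square uniformly over it. Let $\mathcal E$ be the event that, everywhere on $\Omega$,
$$\|\nabla^2\phi_0\|_{\rm op}\le\eta,\qquad|\phi_0|\le N^{-1/2},\qquad|\bar\mu-N|\le\eta N,\qquad|\bar\nu-N|\le\eta N.$$
At a fixed point, each of the following is a sum of independent centered terms.

- For a second derivative of $\phi_0$, and for $\bar\mu/N-1$ and $\bar\nu/N-1$, both the size of the terms and the total variance are at most $C/(Nr^2)\le C\ell^{-6}$.
- For $\phi_0$, the terms are at most $C\ell/N$, and the total variance is at most $C\ell^2R^2/N=C\ell^{-4}/N$.

By Bernstein's inequality, each of these sums exceeds a quarter of its threshold in absolute value with probability at most $2e^{-c\ell^4}$. All derivatives of $\phi_0$ up to order three are at most $CN^{3/2}$. A union bound over a grid of mesh $N^{-3}$ therefore gives $\mathbb P(\mathcal E^c)\le N^{-10}$ for large $N$.

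Set $\phi:=\phi_0\mathbf 1_{\mathcal E}$. This potential satisfies the two pointwise bounds. Since $|D(\phi_0)|\le CN^2$ and $W^2(\mu,\nu)\le2N$, the event $\mathcal E^c$ affects the expectations below by $o(1)$.

**Proof of (I).** Write $\mu-\nu=\sum_{i\le N}\sigma_i$. Here $\sigma_i$ is the unit mass at the point $X_i$, minus either the unit mass at $Y_i$ ($\kappa=2$) or Lebesgue measure ($\kappa=1$). The $\sigma_i$ are independent and centered, so only diagonal terms contribute to
$$\mathbb E\int\phi_0\,d(\mu-\nu)=\kappa|I|\Big(G(0)-\int G\Big)=\kappa G(0)+O(1).$$
For a uniform point $X$, let
$$v:=\int_\Omega\operatorname{tr}\operatorname{Cov}\big(\nabla G(x-X)\mathbf 1_I(X)\big)\,dx=|I|\,\|\nabla G\|_2^2+O(R^2)=G(0)+O(1).$$
Then $\mathbb E\|\nabla\phi_0\|_2^2=\kappa v/N$. If $\kappa=1$, this gives $\mathbb E\int|\nabla\phi_0|^2d\nu=v$. If $\kappa=2$, condition on $(X_1,Y_1)$ and use $\nabla G(0)=0$ to get
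$$\mathbb E\int|\nabla\phi_0|^2d\nu=N\,\mathbb E|\nabla\phi_0(Y_1)|^2=\frac{|I|\,\|\nabla G\|_2^2+2(N-1)v}{N}=2v+O(1).$$
In both cases $\mathbb E\,D(\phi)=\kappa G(0)+O(1)$, and (7) gives (I).

**Proof of (II).** The map $T$ is $2$-Lipschitz, so
$$W(\mu,T_\#\nu)\le W(\mu,\bar\mu)+W(\bar\mu,T_\#\bar\nu)+2W(\bar\nu,\nu).$$
Apply (2) with $\kappa=1$ in each small square, and then Jensen's inequality. This gives $\mathbb E\,W^2(\mu,\bar\mu)\le C\ln(1+Nr^2)\le C\ln\ell$. The same bound holds for $\nu$. It remains to bound the middle term on $\mathcal E$.

For $t\in[0,1]$, the map $T_t=\mathrm{id}+t\nabla\phi$ is a diffeomorphism of $\Omega$ with Jacobian $1+O(\eta)$. Hence $(T_t)_\#\bar\nu$ has density $w_t=N(1+O(\eta))$. If $z=T_t(y)$, then
$$|\nabla\phi(y)-\nabla\phi(z)|\le\eta|\nabla\phi(y)|\le2\eta|\nabla\phi(z)|.$$
For $\psi\in C^1(\Omega)$, it follows that
$$\int\psi\,d(T_\#\bar\nu-\bar\nu)=\int_0^1\!\!\int\nabla\psi(z)\cdot\nabla\phi(T_t^{-1}z)\,w_t(z)\,dz\,dt=N\!\int\nabla\psi\cdot\nabla\phi+O\big(\eta N\|\nabla\psi\|_2\|\nabla\phi\|_2\big).$$
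Integrating by parts gives $\|T_\#\bar\nu-\bar\nu+N\Delta\phi\|_{-1}\le C\eta N\|\nabla\phi\|_2$. Put $e:=\bar\mu-\bar\nu+N\Delta\phi_0$. By (3), on $\mathcal E$,
$$W^2(\bar\mu,T_\#\bar\nu)\le\frac CN\|e\|_{-1}^2+C\eta^2N\|\nabla\phi_0\|_2^2.\tag{8}$$
The last term has expectation at most $C\eta^2\ell\le C$.

Let $u_y$ be the uniform probability density on the small square containing $y$. Since $|\mu|=|\nu|$,
$$e=\int h_y\,d(\mu-\nu)(y),\qquad h_y:=u_y-1-\mathbf 1_I(y)(\rho_r-\rho_R)(\cdot-y).$$
Independence gives $\mathbb E\|e\|_{-1}^2\le2N\int_\Omega\|h_y\|_{-1}^2\,dy$. We need two estimates.

First, let $w\le C/s^2$ be a probability density on $\Omega$, with $s\le1/2$. Its coefficients in the orthonormal cosine basis satisfy $|\hat w_j|\le2$ and $\sum_j\hat w_j^2\le C/s^2$. Splitting the following sum at $|j|=1/s$ gives
$$\|w-1\|_{-1}^2=\sum_{j\ne0}\frac{\hat w_j^2}{\pi^2|j|^2}\le C\ln\frac1s.$$

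Second, let $y\in I$. The function $u_y-\rho_r(\cdot-y)$ has zero integral and $L^2$ norm at most $C/r$. It is supported in a disc of radius $2r$ inside $\Omega$. By Poincaré's inequality on that disc, its $\|\cdot\|_{-1}$ norm is at most $C$.

Thus $\|h_y\|_{-1}^2\le C\ln(1/R)$ on $I$. On $\Omega\setminus I$, which has area at most $4R$, we have $\|h_y\|_{-1}^2\le C\ln(1/r)$. Hence $\mathbb E\|e\|_{-1}^2\le CN\ln\ell$, and (8) proves (II). ∎

### A.4 Proof of Lemma 5

Since $F_\lambda$ is nonnegative and nondecreasing in $\lambda$, we may assume that $\lambda=6/(\delta k)$ and that $\delta$ is below a small absolute constant. Divide $\Omega$ into $J^2$ equal squares, where $J=\lfloor\delta\sqrt k\rfloor\ge1$. Then $N:=k/J^2$ lies in $[\delta^{-2},4\delta^{-2}]$.

In each square $S$, reduce both sides to mass $N_S:=\lfloor\mu(S)\wedge\nu(S)\rfloor$. Call the resulting pair $(\mu_0,\nu_0)$. The discarded mass $\Gamma$ satisfies
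$$\mathbb E\,\Gamma\le\sum_S\big(\mathbb E|\mu(S)-\nu(S)|+2\big)\le J^2(\sqrt{2N}+2)\le4\delta k.\tag{9}$$
Call $S$ *active* if $N_S\ge N/2$. By Chebyshev's inequality, this has probability at least $1-C/N$.

Condition on the square containing each point. On each active square take the rescaled potential of Lemma 4, and let $\phi$ be the sum of these potentials. Its Hessian is bounded by $\eta:=1/\ln(N/2)$, and
$$\|\phi\|_\infty\le J^{-2}\sqrt{2/N}=\sqrt{2N}/k\le\lambda/2.$$
The function $\frac\kappa{4\pi}\ln t-C\ln\ln t$ is positive and increasing for large $t$. So Lemma 4(I) gives, for the pair $(\mu_0,\nu_0)$,
$$\mathbb E\,D(\phi)\ge\Big(1-\frac CN\Big)\Big(\frac\kappa{4\pi}\ln\frac N2-C\ln\ln\frac N2\Big).$$
By Lemma 2, Lemma 3(I) and (9), we have $\mathbb E\,F_\lambda(\mu,\nu)\ge\mathbb E\,D(\phi)/(1+\eta)-24$. The claim follows because $\ln N=2\Lambda+O(1)$ and $\eta\ln N=O(1)$. ∎

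### A.5 Proof of Lemma 6

Let $N_*:=25\delta^{-2}(2+\Lambda)^2$, so that $\ln N_*=2\Lambda+O(\ln(2+\Lambda))$. If $k<N_*$, reduce both sides to mass $k$ and apply (5) and (2).

Suppose now that $k\ge N_*$. Then $k^{-1/2}\le\delta/10$, so $a+b-2k\ge0.9\,\delta k$. Also $\delta k\ge100$. We can therefore reduce one side to mass $k$, and the other to mass $(1+\theta)k$, where $\theta=\lceil\delta k/4\rceil/k\in[\delta/4,1]$. Call these sides *demand* and *supply*. Put $N_j=k4^{-j}$, and choose $J\ge0$ with $N_*\le N_J<4N_*$.

**Local matching.** For a dyadic square $S$ of side $2^{-J}$, let $t_S=\mu(S)\wedge\nu(S)$. Take an optimal plan for a balanced pair of mass $\lceil t_S\rceil$ in $S$, using the first points of each sample, and scale it to mass $t_S$. The result is a plan for $(\mu,\nu)$. These plans have total expected cost at most
$$4^J2^{-pJ}\,\mathbb E\,B_p(\lceil t_S\rceil).$$

For $p=2$, the right side of (5) is concave and increasing, and $\mathbb E\lceil t_S\rceil\le N_J+1$. The cost is therefore at most $\frac\kappa{2\pi}\Lambda+C\ln(2+\Lambda)$.

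For general $p$, we have $t_S\in[N_J/2,2N_J]$ except with probability $Ce^{-cN_J}$. On the main event, use (2). On its complement, use $B_p(N)\le2^{p/2}N$ and Cauchy–Schwarz. The cost is at most $C_pk^{1-p/2}(1+\Lambda)^{p/2}$.

**Leftovers.** Move up the dyadic tree. In each square, match the remaining mass arbitrarily until one side is exhausted. At the root, the plan has mass $k$.

A square of level $j$ passes to its parent the demand $Z_+$, where $Z$ is its total demand minus its total supply. For $t\in[0,1]$ and both values of $\kappa$,
$$\mathbb E\,e^{tZ}\le\exp\big(N_j(e^t-1)+(1+\theta)N_j(e^{-t}-1)\big)\le\exp(-\theta N_jt+3N_jt^2).$$
Use $Z_+\le e^{tZ}/t$ with $t=\theta/6$. This gives $\mathbb E\,Z_+\le(24/\delta)e^{-u_j/192}$, where $u_j:=\delta^2N_j$.

There are $k/N_j$ squares of level $j$, and their parents have diameter at most $3\sqrt{N_j/k}$. The expected cost of all leftovers is thus at most
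$$C_p\,k^{1-p/2}\,\delta^{1-p}\sum_{j=1}^Ju_j^{p/2-1}e^{-u_j/192}.$$
The $u_j$ form a geometric sequence and are all at least $(2+\Lambda)^2$, so the sum is at most $C_pe^{-\Lambda^2/400}$. Since $\delta^{1-p}=e^{(p-1)\Lambda}$, the leftovers cost at most $C_pk^{1-p/2}$. ∎

### A.6 Proof of Theorem 7

Write $M(t):=M_2(\mu_n,\nu_n;tn)$, and set $M(t)=0$ for $t\le0$. With this convention the claim is trivial for $\varepsilon\ge m$, because then $H(\varepsilon)\le m/\varepsilon\le1$. Since $M(t)\le2n$, events of probability $o(1/n)$ can be ignored.

**Reduction to step densities.** Average $f$ and $g$ over a dyadic grid so fine that the averages $f',g'$ satisfy $\|f-f'\|_1+\|g-g'\|_1\le\varepsilon/10$. Primes will denote the corresponding quantities. Then $|m-m'|\le\varepsilon/10$. The integrand of $H(\varepsilon)$ equals
$$\ln\max\{f\wedge g,\ \varepsilon+|f-g|\}-\ln(\varepsilon+|f-g|),$$
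which is $(2/\varepsilon)$-Lipschitz in each of $f$ and $g$. So $|H(\varepsilon)-H'(\varepsilon)|\le1$. Doubling or halving $\varepsilon$ changes $H'$ by at most $\ln2$.

Couple the primed and unprimed samples maximally, point by point. Outside an exponentially unlikely event, their common parts omit a total mass of at most $\varepsilon n/10$ from either pair. Lemma 2 and monotonicity then give
$$M'(m'-2\varepsilon)\le M(m-\varepsilon)\le M'(m'-\varepsilon/2).$$
It therefore suffices to treat densities with constant values $f_S,g_S$ on the squares $S$ of a fixed grid. Put
$$h_S=f_S\wedge g_S,\qquad e_S=\varepsilon+|f_S-g_S|,\qquad L_S=\ln_+(h_S/e_S).$$
Then $H(\varepsilon)=\sum_S|S|L_S$, and Jensen's inequality gives
$$\sum_S|S|\ln(2+L_S)\le\ln(2+H(\varepsilon)).\tag{10}$$

**Upper bound.** In each square with $h_S>\varepsilon$, match the mass $k_S=\lceil n|S|(h_S-\varepsilon)\rceil$. These masses sum to at least $(m-\varepsilon)n$. With probability $1-o(1/n)$, all counts are within $n^{2/3}$ of their means. On that event the masses $k_S$ are feasible for large $n$, and
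$$\frac{\mu_n(S)+\nu_n(S)-2k_S}{k_S}=\frac{|f_S-g_S|+2\varepsilon}{h_S-\varepsilon}+o(1)\ge\frac{e_S}{h_S}.$$
So the value of $\Lambda$ in $S$ is at most $L_S$. By Theorem 1, applied conditionally on the counts, the expected cost in $S$ is at most $|S|\big(\frac\kappa{2\pi}L_S+C\ln(2+L_S)\big)$. Sum over $S$ and use (10).

**Lower bound.** Let $\gamma$ be optimal for $M(m-\varepsilon)$, and let $\gamma_S$ be its restriction to $S\times S$. Consider pairs whose endpoints lie in different squares. For any $t>0$, their mass is at most the $\mu_n$-mass within distance $t$ of the grid lines, plus $M(m-\varepsilon)/t^2$. Take $t=n^{-1/3}$. By the upper bound just proved, this has expectation $o(n)$. The nonnegative numbers $d_S:=\mu_n(S)\wedge\nu_n(S)-|\gamma_S|$ therefore satisfy
$$\mathbb E\sum_Sd_S\le\varepsilon n+o(n).\tag{11}$$

Fix a square with $L_S>0$, and set $\lambda_S:=12/(ne_S)$. Reduce both sides in $S$ to mass $N_S=\lfloor\mu_n(S)\wedge\nu_n(S)\rfloor$, and let $F_S$ be the value of $F_{\lambda_S}$ for the reduced pair. Before the reduction, the unmatched mass of $\gamma_S$ is $|\mu_n(S)-\nu_n(S)|+2d_S$. So Lemma 2 gives
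$$\int|x-y|^2d\gamma_S\ge F_S-2\lambda_S\big(|\mu_n(S)-\nu_n(S)|+d_S+1\big).\tag{12}$$

Put $\delta_S=e_S/h_S$. With probability tending to one, $N_S\ge n|S|h_S/2$. In that case $\lambda_S/|S|\ge6/(\delta_SN_S)$, and $\delta_S\ge N_S^{-1/2}$ for large $n$. Lemma 5 and rescaling give
$$\mathbb E\,F_S\ge|S|\Big(\frac\kappa{2\pi}L_S-C\ln(2+L_S)\Big)-o(1).$$
Finally, $\mathbb E|\mu_n(S)-\nu_n(S)|\le n|S|e_S+o(n)$ and $\lambda_S\le12/(n\varepsilon)$. By (11), the terms subtracted in (12) have total expectation at most $48+o(1)$. Sum over the squares with $L_S>0$ and use (10). ∎

### A.7 Proof of Theorem 8

The upper bound is in Lemma 6. By Jensen's inequality, $\mathbb E\,M_p/k\ge(\mathbb E\,M_1/k)^p$, so it suffices to prove the lower bound for $p=1$.

**A bound without the logarithm.** We have $a,b\le2k$. Any plan puts mass at most $(\mu\otimes\nu)\{|x-y|\le t\}$ on pairs at distance at most $t$. This quantity has expectation at most $4\pi k^2t^2$, which is less than $k/2$ when $t=1/(6\sqrt k)$. Hence
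$$\mathbb E\,M_1\ge\sqrt k/12.\tag{13}$$
We may therefore assume that $\Lambda$ exceeds a large absolute constant.

**A test function that vanishes on the boundary.** For a balanced uniform pair of mass $N$, let $V$ be the supremum of $\int\psi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\psi$ that vanish outside $\Omega$. We claim that
$$\mathbb E\,V\ge c\sqrt{N\ln(1+N)}.\tag{14}$$
View $\Omega$ as a torus, and let
$$\Phi(x):=2\big(\operatorname{dist}(x_1,\mathbb Z),\operatorname{dist}(x_2,\mathbb Z)\big).$$
This map is $2$-Lipschitz and preserves the uniform law. By Kantorovich–Rubinstein duality,
$$M_1(\Phi_\#\mu,\Phi_\#\nu;N)=\int u\circ\Phi\,d(\mu-\nu)$$
for some $1$-Lipschitz $u$ with $|u|\le1$.

The four translates of $\sin^2(\pi x_1)\sin^2(\pi x_2)$ by $\{0,\frac12\}^2$ sum to one. Multiplying $u\circ\Phi$ by them splits it into four $C$-Lipschitz functions, each vanishing on the boundary of a translate of $\Omega$. The law of the pair is invariant under translations of the torus. Hence $B_1(N)\le4C\,\mathbb E\,V$, and (2) gives (14).

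**Localization.** Reduce both sides to mass $k$. Then form the $J^2$ squares and the pair $(\mu_0,\nu_0)$ as in A.4. By Lemma 2 and (9), an optimal plan for $M_1(\mu,\nu;k)$ dominates a plan $\gamma_0$ for $(\mu_0,\nu_0)$ with $\mathbb E\,U(\gamma_0)\le6\delta k$.

Let $\psi$ be any $1$-Lipschitz function that vanishes on the grid lines. Then $|\psi|\le1/J$ on $\Omega$, so
$$M_1(\mu,\nu;k)\ge\int\big(\psi(x)-\psi(y)\big)\,d\gamma_0\ge\int\psi\,d(\mu_0-\nu_0)-\frac{U(\gamma_0)}J.$$
Optimize $\psi$ separately in each square, and apply (14) in the active squares. Each square is active with probability at least $1/2$. Since $J\sqrt N=\sqrt k$ and $J\ge\delta\sqrt k/2$, we obtain
$$\mathbb E\,M_1\ge cJ\sqrt{N\ln N}-\frac{6\delta k}J\ge c\sqrt{k\Lambda}-12\sqrt k.$$
For large $\Lambda$ this is at least $c\sqrt{k(1+\Lambda)}$, and (13) covers the remaining case. ∎
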